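# The Complexity of Continuous Ex-post Stable Payoff Allocation for Renewable Energy Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khazaei and Zhao gave a three-case formula that divides the payoff of $N$ aggregated renewable power producers (RPPs) so that no coalition wants to leave, whatever generation is realized. Their payoffs jump when the total imbalance changes sign. This paper asks what it takes to remove the jump and keep stability, for bounded deviations and fixed, distinct real-time buying and selling prices. The least number of cases in a continuous, stable, piecewise rational payoff allocation mechanism (PAM) is shown to be $2^{(1+o(1))N^2}$. Nevertheless, a stable and fair PAM with Lipschitz constant at most $2^{N^2/4+O(N\log N)}$ can be computed in polynomial time. If Learning with Errors is hard for all subexponential moduli, no polynomial-time stable PAM achieves $2^{N^{2-\delta}}$ for a fixed $\delta>0$, although $2^{O(N\log N)}$ is achievable without a time limit.

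## I. Introduction

RPPs that sell their output jointly can offset one another's surpluses and shortfalls. For such an aggregation to last, its payoff should be divided so that no group of members would have done better alone. Khazaei and Zhao [1] achieved this for every realization of generation with a simple rule: each member's deviation is settled at the real-time price that the aggregation itself faces.

This rule is discontinuous. When the aggregation is nearly balanced, an arbitrarily small correction to one meter reading can move every member from the buying price to the selling price. Stability does not force the jump, because the nucleolus is both stable and continuous. The nucleolus, however, is defined through exponentially many coalitions. We therefore ask: *can a stable PAM be continuous and still be simple?*

The answer depends on the meaning of "simple". With fixed, distinct real-time prices and deviations ranging over a cube, we prove the following.

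- **Closed form.** A continuous stable PAM given piecewise by rational functions needs $2^{(1-o(1))N^2}$ cases, and $2^{N^2+N}$ cases suffice. An expression of bounded depth for it, built from arithmetic and sign tests, has exponential size.
- **Polynomial time.** There is a polynomial-time PAM with all five properties required in [1] and Lipschitz constant at most $2^{N^2/4+O(N\log N)}$. Without a time limit, the same construction gives $2^{O(N\log N)}$.
- **Optimality.** If Learning with Errors (LWE) is hard for all subexponential moduli, the power $N^2$ cannot be replaced by $N^{2-\delta}$ in polynomial time. This remains true if coalitions may be overcharged by $N^{-8}$ divided by the Lipschitz bound.

The first two results are unconditional.

Section II reviews earlier work, and Section III sets up the model. Section IV counts the cases. Section V constructs the PAM, and Section VI proves the lower bound for polynomial time. Section VII gives an example with ten RPPs, and Section VIII concludes.

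## II. Related Work on Stable and Continuous Allocation

The PAM of [1] is studied with strategic commitments in [2], and the same rule is applied to net metering in [3]. Up to an additive game, the underlying game is a glove market with two goods [4].

Eriksen and Kazempour [5] compare six mechanisms in a multi-period version of the game. Only the marginal-price rule and the nucleolus are always both budget balanced and stable. González-Rueda et al. [6] show that the Shapley value and a proportional rule can leave the core. Continuity of the nucleolus is due to Schmeidler [7]. Kumabe and Yoshida [8] construct Lipschitz allocations in *approximate* cores of matching and spanning tree games. They also give a linear lower bound on the Lipschitz constant of exact core selections in assignment games.

None of these works gives a stable, continuous, polynomial-time rule for the present game, or a complexity bound that applies to every continuous stable rule.

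Our proofs use several known ideas. Counting subspaces spanned by sign vectors goes back to the enumeration of threshold functions [9], and we do it with Tikhomirov's theorem [10]. Counting sign patterns level by level follows [11], [12]. The proposed PAM truncates the decomposition of Frank and Tardos [13], which rests on lattice reduction [14], and interpolates as in the Lovász extension [15]. The lower bound uses the knapsack form [17] of LWE [16], redundant digit expansions as in [18], and pairwise independent queries as in [19].

## III. Problem Formulation

### A. The Ex-post Game

We use the two-settlement model of [1]. RPP $i\in\mathcal N=\{1,\dots,N\}$ sells a contract $c_i$ at the day-ahead price $p^f$ and later generates $x_i$. Shortfalls are bought at $p^{r,b}$, and surpluses are sold at $p^{r,s}<p^{r,b}$. For any vector $z$, write $z_{\mathcal T}=\sum_{i\in\mathcal T}z_i$. A coalition $\mathcal T$ acting alone earns
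$$v(\mathcal T)=p^fc_{\mathcal T}-p^{r,b}(c_{\mathcal T}-x_{\mathcal T})_++p^{r,s}(x_{\mathcal T}-c_{\mathcal T})_+ .$$

Prices and contracts are fixed, and the deviation vector $d=x-c$ ranges over $[-1,1]^N$. Write the payoff of RPP $i$ as
$$\mathcal P_i=p^fc_i+\frac{p^{r,b}+p^{r,s}}2\,d_i-\frac{p^{r,b}-p^{r,s}}2\,y_i .$$
The value $v(\mathcal T)$ has the same form, with $c_{\mathcal T},d_{\mathcal T},|d_{\mathcal T}|$ in place of $c_i,d_i,y_i$. We may therefore identify a PAM with a map $y:[-1,1]^N\to\mathbb R^N$ of imbalance charges. The PAM of [1], with the midpoint price at exact balance, is
$$y(d)=\operatorname{sgn}(d_{\mathcal N})\,d. \tag{1}$$

### B. Desired Properties

1. *Stability.* A PAM is **$\varepsilon$-stable** if, for every $d$,
$$y_{\mathcal N}=|d_{\mathcal N}|,\qquad y_{\mathcal T}\le|d_{\mathcal T}|+\varepsilon\quad\text{for all }\mathcal T\subseteq\mathcal N. \tag{2}$$
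It is **stable** if this holds with $\varepsilon=0$, that is, if it is ex-post in the core.
2. *Fairness.* If $d_i=d_j$, then $y_i=y_j$.
3. *Low sensitivity.* A PAM has **sensitivity** at most $\Lambda$ if $\|y(d)-y(d')\|_\infty\le\Lambda\|d-d'\|_1$ for all $d,d'$.
4. *Few cases.* A PAM has **$M$ cases** if there are $M$ vectors of real rational functions such that, at every $d$, one of them is defined and equals $y(d)$. The regions on which they are used are unrestricted. The PAM (1) has three cases.
5. *Polynomial time.* One deterministic polynomial-time algorithm returns $y(d)$ exactly, for every $N$ and every rational $d$.

The following observation is used throughout.

**Lemma 1.** *If $y$ is $\varepsilon$-stable and $d_{\mathcal T}$ lies between $0$ and $d_{\mathcal N}$ inclusive, then $\big|y_{\mathcal T}-|d_{\mathcal T}|\big|\le\varepsilon$.*

*Proof.* We have $|d_{\mathcal T}|+|d_{\mathcal N\setminus\mathcal T}|=|d_{\mathcal N}|=y_{\mathcal N}$. Apply (2) to $\mathcal T$ and to its complement. ∎

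In particular, a stable PAM has $y_i=0$ whenever $d_i=0$, which is the no-exploitation property of [1]. Budget balance and individual rationality are contained in (2). A stable and fair PAM thus has all five properties of [1].

## IV. The Necessity of Many Cases

Call a line $\mathbb Rd^*$ **rigid** if $d^*_{\mathcal N}=0$ and the indicator vectors of the coalitions with $d^*_{\mathcal T}=0$ span a space of dimension $N-1$. We will see that a continuous stable PAM needs a formula tailored to each rigid line.

**Lemma 2.** *There are at least $2^{(1-o(1))N^2}$ rigid lines.*

*Proof.* By [10], a uniformly random $N\times N$ matrix of signs is singular with probability $\pi_N=(1/2+o(1))^N$. Changing the signs of columns shows that this probability is the same when the first row is $\sigma_1=\mathbf 1$ and the rows $\sigma_2,\dots,\sigma_N$ are random.

Let $V$ be the span of $\sigma_1,\dots,\sigma_{N-1}$, and let $X$ be the number of sign vectors in $V$. Then
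$$2^{-N}\,\mathbb EX=\Pr(\sigma_N\in V)\le\pi_N.$$
By Markov's inequality, with probability at least $1/2-\pi_N$ we have both $\dim V=N-1$ and $X\le2^{N+1}\pi_N=2^{o(N)}$.

Each such $V$ arises from at most $X^{N-2}=2^{o(N^2)}$ of the $2^{N(N-2)}$ choices of $\sigma_2,\dots,\sigma_{N-1}$. Hence there are $2^{(1-o(1))N^2}$ such spaces. Each contains $\mathbf 1$ and is spanned by the indicator vectors $(\mathbf 1+\sigma_j)/2$, $j<N$. Its normal line is therefore rigid. ∎

**Theorem 1.** *Every continuous stable PAM with finitely many cases has at least $2^{(1-o(1))N^2}$ cases. Some continuous stable PAM has at most $2^{N^2+N}$ cases, all linear.*

*Proof.* For $s\in\{+1,-1\}$, put $u^s(d)=d-s\,y(d)$. Take a rigid line $L$ and a nonzero $d^*\in L$ in the interior of the cube. Since $u^{+1}+u^{-1}=2d$, we can choose $s$ with $u^s(d^*)\ne0$. By continuity, for small $\kappa>0$ the map $u^s$ has no zero on the open set
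$$U=\{d^*+s\nu:\ \nu\in(0,\kappa)^N\}.$$

Let $d\in U$, and let $\mathcal T$ satisfy $d^*_{\mathcal T}=0$. Then $d_{\mathcal T}=s\nu_{\mathcal T}$ lies between $0$ and $d_{\mathcal N}=s\nu_{\mathcal N}$, so Lemma 1 gives $u^s(d)_{\mathcal T}=0$. By rigidity, $u^s(d)\in L\setminus\{0\}$ throughout $U$.

One of the finitely many cases, say $f$, agrees with $y$ on a subset of $U$ that is not Lebesgue null. A rational function vanishing on such a set vanishes identically. Hence the rational map $d-sf(d)$ takes all its values in $L$, and it is not identically zero. The pair $(f,s)$ therefore determines $L$. The number of cases is at least half the number of rigid lines, and Lemma 2 gives the lower bound.

For the upper bound, the hyperplanes $\{d_{\mathcal T}=0\}$, $\mathcal T\neq\emptyset$, divide $\mathbb R^N$ into pointed polyhedral cones. Choose a point in the relative interior of each nonzero face, and take the resulting barycentric subdivision into simplicial cones. Define $y$ by (1) at the chosen points and extend it linearly on each simplicial cone. This map is continuous. It is stable because every $|d_{\mathcal T}|$ is linear on every cone.

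The maximal simplicial cones correspond to chains of faces $\{0\}=F_0\subset F_1\subset\dots\subset F_N$. The span of $F_{j-1}$ is the span of $F_j$ intersected with one of the hyperplanes, so there are at most $2^{N^2}$ chains of spans. Given $F_{j-1}$ and the span of $F_j$, there are at most two choices of $F_j$. This leaves at most $2^{N^2+N}$ chains. ∎

A short expression can encode many cases by nesting, so we also bound expressions. An *expression of size $S$ and depth $D$* is a circuit with $S$ nodes, including the inputs $d_i$, whose longest path has length $D$. Each other node is one of the following:

- an affine combination or a product of any number of distinct earlier nodes;
- a quotient of two earlier nodes, taken to be $0$ if the divisor is $0$;
- the sign of an earlier node.

Maxima, absolute values and case distinctions can each be written in constant depth and polynomial size. The PAM (1) has size $O(N)$ and depth $3$.

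**Corollary 1.** *An expression of depth $D$ for a continuous stable PAM has size $S\ge2^{(1-o(1))N/(D+1)^2}$.*

*Proof.* We use the following bound [11]: $S\ge N$ polynomials of degree at most $\Delta$ in $N$ real variables have at most $(8e\Delta S/N)^N$ sign patterns, zeros included.

Fix the signs of all nodes of depth less than $l$. By induction, on the inputs having these signs, each node of depth $l$ is a fixed ratio of polynomials of degree at most $S^l$, with nonvanishing denominator. Its sign is that of a polynomial of degree at most $2S^l$. For $N\ge44$, the nodes of depth $l$ therefore have at most $S^{(D+1)N}$ sign patterns.

Multiplying over $l=0,\dots,D$ shows that the PAM has at most $S^{(D+1)^2N}$ cases. Now apply Theorem 1. ∎

## V. A Continuous Polynomial-Time Mechanism in the Core

The construction uses a deterministic *approximation routine with bound $Q$*. Given a rational $\alpha\in[-1,1]^N$, it returns an integer $k$ and a vector $z\in\mathbb Z^N$ with
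$$1\le k\le Q,\qquad\|k\alpha-z\|_\infty\le\frac1{4N}.$$
By Dirichlet's theorem, exhaustive search achieves $Q=(4N)^N$. By [14, Prop. 1.39], a polynomial-time algorithm achieves $Q=2^{\lceil N(N+1)/4\rceil}(4N)^N$. Put $K=4(N+1)Q$.

We first replace an integer vector by a bounded one that has the same small signed sums.

**Lemma 3.** *For $w\in\mathbb Z^N$, at most $N$ calls to the routine give a rational vector $r(w)$ with $\|r(w)\|_\infty\le K$ such that every $\tau\in\{-1,0,1\}^N$ satisfies*
$$\tau\cdot r(w)=\tau\cdot w\qquad\text{or}\qquad|\tau\cdot w|>\|r(w)\|_1+2N+2. \tag{3}$$
*The remaining work is polynomial, and $r(w)=w$ if $\|w\|_\infty\le K$.*

*Proof.* Start with $r^0=w$. While $\|r^j\|_\infty>K$, apply the routine to $r^j/\|r^j\|_\infty$, obtaining $k_j$ and $z^j$. Set
$$\mu_j=\|r^j\|_\infty/k_j,\qquad r^{j+1}=r^j-\mu_jz^j.$$
Then $\mu_j>4(N+1)$ and $\|r^{j+1}\|_\infty\le\mu_j/(4N)\le\|r^j\|_\infty$.

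Zero coordinates stay zero, and a coordinate of largest magnitude becomes zero. The process thus stops within $N$ steps, and we let $r(w)$ be the last vector. The entries of $r^j$ have a common denominator at most $Q^j$, so all numbers have polynomial length.

If $\tau\cdot z^j=0$ for every $j$, the first alternative holds. Otherwise, take the first $j$ with $\tau\cdot z^j\ne0$. Since this number is an integer,
$$|\tau\cdot w|=|\tau\cdot r^j|\ge\mu_j-\|r^{j+1}\|_1\ge\tfrac34\mu_j .$$
Also $\|r(w)\|_1\le N\|r^{j+1}\|_\infty\le\mu_j/4$. Hence $|\tau\cdot w|-\|r(w)\|_1\ge\mu_j/2>2N+2$. ∎

The output of the routine may vary erratically with its input. To obtain continuity, we use $r$ only at integer points and interpolate:
$$\bar r(\xi)=\int_0^1r\big(\lfloor\xi+t\mathbf 1\rfloor\big)\,dt,\qquad\xi\in\mathbb R^N.$$
The integrand is constant on each of at most $N+1$ intervals, whose endpoints are determined by the fractional parts of the $\xi_i$.

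**Lemma 4.** *For all $\xi,\xi'\in\mathbb R^N$ and $\tau\in\{-1,0,1\}^N$:*

*(a) $|\tau\cdot\bar r(\xi)|\le|\tau\cdot\xi|$;*

*(b) $\tau\cdot\bar r(\xi)=\tau\cdot\xi$ if $|\tau\cdot\xi|\le2$;*

*(c) $\|\bar r(\xi)\|_\infty\le K$ and $\|\bar r(\xi)-\bar r(\xi')\|_\infty\le2K\|\xi-\xi'\|_1$.*

*Proof.* Let $w_t=\lfloor\xi+t\mathbf 1\rfloor$. Then $\int_0^1w_t\,dt=\xi$ and $\|\xi-w_t\|_1\le N$. So $\bar r(\xi)$ is the average of $r_t=r(w_t)+\xi-w_t$. By (3), for each $t$ either $\tau\cdot r_t=\tau\cdot\xi$, or
$$|\tau\cdot\xi|>\|r(w_t)\|_1+N+2\ge|\tau\cdot r_t|+2 .$$
Averaging gives (a) and (b). For (c), the integrand is bounded by $K$, and the roundings of $\xi$ and $\xi'$ differ on a set of $t$ of measure at most $\|\xi-\xi'\|_1$. ∎

### A. The Proposed Mechanism

If $d_{\mathcal N}=0$, set $y(d)=0$. Otherwise write $|d_{\mathcal N}|=(1+\theta)h$, where $h$ is an integer power of two and $0\le\theta<1$, and set
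$$y(d)=\operatorname{sgn}(d_{\mathcal N})\left[(1-\theta)\,h\,\bar r\!\left(\frac dh\right)+\theta\,(2h)\,\bar r\!\left(\frac d{2h}\right)\right]. \tag{4}$$

The mechanism has three regimes.

- *The total imbalance is at least $4/K$ in magnitude.* Every rounded vector then has maximum norm at most $K$. So $\bar r$ acts as the identity, and (4) equals (1).
- *The total imbalance is smaller but nonzero.* Only the bracketed part of $d$ is settled at the real-time price. The rest sums to zero and is settled internally at the midpoint price.
- *The aggregation is balanced.* Every deviation is settled at the midpoint price.

### B. The Proposed Mechanism is Stable and Continuous

**Theorem 2.** *The PAM (4) is stable and fair, and has sensitivity at most $20(N+1)Q$. In particular, a stable and fair PAM can achieve sensitivity at most $2^{N^2/4+O(N\log N)}$ in polynomial time, and at most $2^{O(N\log N)}$ without a time limit.*

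*Proof.* Put $Z_h(d)=h\,\bar r(d/h)$. Since $|d_{\mathcal N}|\le2h$, Lemma 4(b) with $\tau=\mathbf 1$ shows that the entries of both $Z_h(d)$ and $Z_{2h}(d)$ sum to $d_{\mathcal N}$. Hence $y_{\mathcal N}=|d_{\mathcal N}|$.

Lemma 4(a) gives $|y_{\mathcal T}|\le|d_{\mathcal T}|$ and $|y_i-y_j|\le|d_i-d_j|$. These inequalities prove stability and fairness.

To bound the sensitivity, consider two realizations $d$ and $d'$.

- *Case 1: $d_{\mathcal N}d'_{\mathcal N}\le0$.* Lemma 4(c) gives $\|y(d)\|_\infty\le K|d_{\mathcal N}|$, and likewise for $d'$. Thus
$$\|y(d)-y(d')\|_\infty\le K|d_{\mathcal N}-d'_{\mathcal N}|\le K\|d-d'\|_1.$$
- *Case 2: $d_{\mathcal N}d'_{\mathcal N}>0$.* Formula (4) remains valid at $\theta=1$. After cutting the segment from $d$ to $d'$ into finitely many parts, we may assume that both totals have magnitude in the same interval $[h,2h]$. The maps $Z_h$ and $Z_{2h}$ have sensitivity at most $2K$. Moreover, $\|Z_{2h}-Z_h\|_\infty\le3hK$ and $|\theta-\theta'|\le\|d-d'\|_1/h$. Thus $\|y(d)-y(d')\|_\infty\le5K\|d-d'\|_1$.

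Finally, $5K=20(N+1)Q$, and evaluating (4) takes at most $2N(N+1)$ calls to the routine on inputs of polynomial length. ∎

## VI. Deriving a Sensitivity Lower Bound from Learning with Errors

The gap between $N\log N$ and $N^2$ in Theorem 2 comes from lattice reduction. We now show that any stable PAM of much lower sensitivity, however it is constructed, solves a lattice problem that is believed to be hard.

### A. Learning with Errors

Let $q$ be prime. An instance of $\mathrm{LWE}(n,q)$ consists of a uniformly random $A\in\mathbb Z_q^{3n\times n}$ and a vector $b\in\mathbb Z_q^{3n}$. In a *uniform* instance, $b$ is uniform and independent of $A$. In a *planted* instance, $b=As+e$ for some $s$ and some integer vector $e$ with $\|e\|_\infty\le n$. An algorithm *solves* the problem if it accepts every planted instance and rejects a uniform instance with probability at least $0.9$.

**Assumption 1.** For every $\delta\in(0,1)$, no randomized polynomial-time algorithm solves $\mathrm{LWE}(n,q)$ for all large $n$ and all primes $q$ of $\lceil n^{1-\delta}\rceil$ bits.

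Rounded Gaussian errors of width $O(\sqrt n)$ satisfy $\|e\|_\infty\le n$ with overwhelming probability. Assumption 1 therefore follows from the hardness of the usual decision problem [16] at these moduli. Note that it is made for every $\delta$.

### B. A Stable PAM Makes Approximate Relations Exact

**Lemma 5.** *Let $N=2k(J+1)+1$ with $k,J\geq1$. Let $y$ be $\varepsilon$-stable with sensitivity at most $\Lambda$, where $\Lambda\ge1$, and fix $0<\eta\le1/(2\Lambda)$. Two evaluations of $y$ turn each $a\in[-1,1]^k$ into a vector $a'$, depending only on $a$, such that $\|a'-a\|_\infty\le1/2$ and*
$$|\omega\cdot a'|\le\zeta:=4^{J+1}k\varepsilon$$
*for every $\omega\in\mathbb Z^k$ with $\|\omega\|_\infty<2^J$ and $|\omega\cdot a|\le\eta$.*

*Proof.* Put $\lambda_0=2^{-J}$ and $\lambda_l=2^{l-1-J}$ for $1\le l\le J$, so that $\lambda_l=\lambda_0+\dots+\lambda_{l-1}$. For $1\le i\le k$ and $0\le l\le J$, give two RPPs $(i,l,\pm)$ the deviations $\pm\lambda_la_i$. These deviations sum to zero.

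The remaining RPP, called $o$, has deviation $\lambda_0\eta$ in one realization $d^+$, and $-\lambda_0\eta$ in another realization $d^-$. Define
$$u^\pm=d^\pm\mp y(d^\pm),\qquad u=\tfrac12(u^++u^-),\qquad a'_i=u_{(i,0,+)}/\lambda_0 .$$
Since $\|d^+-d^-\|_1=2\lambda_0\eta$, we have $|a_i'-a_i|\le\Lambda\eta\le1/2$.

Suppose that $o\notin\mathcal T$ and that the total deviation of $\mathcal T$ is at most $\lambda_0\eta$ in magnitude. In each realization, Lemma 1 applies to $\{o\}$ and to at least one of $\mathcal T$ and $\mathcal T\cup\{o\}$. Hence $|u^\pm_{\mathcal T}|\le2\varepsilon$, and so
$$|u_{\mathcal T}|\le2\varepsilon. \tag{5}$$

Let $E_{i,l,\pm}=u_{(i,l,\pm)}\mp\lambda_la'_i$. We claim that $|E_{i,l,\pm}|\le2^{l+1}\varepsilon$. By definition $E_{i,0,+}=0$, and (5) applied to the pair $(i,0,\pm)$ bounds $E_{i,0,-}$. For $l\ge1$, the coalition consisting of $(i,l,\pm)$ and all $(i,l',\mp)$ with $l'<l$ has zero deviation. By (5) and induction,
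$$|E_{i,l,\pm}|\le2\varepsilon+\sum_{l'<l}2^{l'+1}\varepsilon=2^{l+1}\varepsilon .$$

Given $\omega$, write each $|\omega_i|$ in binary. Let $\mathcal T$ contain $(i,l,\operatorname{sgn}\omega_i)$ whenever the digit of weight $2^{l-1}$ is one. The deviation of $\mathcal T$ is $\lambda_0\,\omega\cdot a$, so (5) applies. With the claim, it gives
$$\lambda_0|\omega\cdot a'|\le2\varepsilon+k\sum_{l=1}^J2^{l+1}\varepsilon\le2^{J+2}k\varepsilon .$$
Dividing by $\lambda_0$ completes the proof. ∎

### C. The Reduction

For a given $n$, put
$$m=3n+1,\quad k=m+n,\quad J=\lceil\log_2(mn)\rceil,\quad N=2k(J+1)+1=\Theta(n\log n).$$

**Theorem 3.** *Let $n$ exceed an absolute constant, and let $\Lambda\ge1$ be a given integer. Let $y$ be an $\varepsilon$-stable PAM for $N$ RPPs, rational on rational inputs, with sensitivity at most $\Lambda$ and $\varepsilon\Lambda\le N^{-8}$. Then for every prime*
$$q\ge\max\{n^3,\ 16n(4\Lambda)^{1/(n-1)}\},$$
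*a randomized algorithm solves $\mathrm{LWE}(n,q)$ with $O(n^2)$ evaluations of $y$ on inputs of length $\mathrm{poly}(n,\log q)$. Its other work is polynomial in $n$, $\log q$ and the length of the answers.*

The idea is to pack the rows of a random matrix into one realization, as overlapping digits. The PAM cannot recover the digits. It must nevertheless preserve every small integer relation that they satisfy, and its answers reveal whether such a relation exists.

*Proof.* We proceed in five steps.

*Step 1: Pairwise independent matrices.* Choose $C$ uniformly among the $2n\times3n$ matrices of rank $2n$ over $\mathbb Z_q$ with $CA=0$. Let $G=[\,C\mid Cb\,]$.

In a planted instance, $G\tau\equiv0\pmod q$ for the nonzero vector $\tau=(e,-1)$, and $\|\tau\|_\infty\le n$.

In a uniform instance, symmetry under invertible linear maps shows that $C$ is uniform among all matrices of rank $2n$. The vector $Cb$ is uniform and independent of $C$. So $G$ is a uniform matrix conditioned on an event of probability at least $1-q^{-n}$. At a cost of $q^{-n}$ in probability, we treat $G$ as uniform.

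Split $G$ into two $n\times m$ blocks $G_0$ and $G_1$. Let $R=400m^2<q$, and define
$$B_z=G_0+zG_1\bmod q,\qquad z=1,\dots,R,$$
with entries represented in $(-q/2,q/2)$. In the planted case, $B_z\tau\equiv0$ for every $z$. In the uniform case, the $B_z$ are uniform and pairwise independent.

*Step 2: A query to the PAM.* Let $\beta$ be the largest power of two not exceeding $q/(8n)$. Let $\eta$ be the largest power of two not exceeding $1/(2\Lambda)$. Then $\beta>q/(16n)$ and $\eta>1/(4\Lambda)\ge\beta^{1-n}$. Set
$$\alpha_j=\max\{\beta^{1-j},\eta\},\qquad j=1,\dots,n.$$
Thus $\alpha_1=1$, $\alpha_n=\eta$, and each $\beta\alpha_{j+1}/\alpha_j$ is an integer in $[1,\beta]$.

For an $n\times m$ integer matrix $B$ with entries in $(-q/2,q/2)$, let $g=B^\top\alpha/(nq)$. Apply Lemma 5 to $a=(g,\alpha)\in[-1,1]^k$, obtaining $a'=(g',\alpha')$. Define
$$F(B)=ng'-B^\top\alpha'/q,\qquad\rho=\eta/(128n^2).$$
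We have $\zeta=O(n^5\varepsilon)$ and $1/\rho=O(n^2\Lambda)$, so $\zeta/\rho=O(1/n)$. For large $n$, therefore,
$$\zeta^2/\rho^2\le1/(6m),\qquad\zeta\le\eta/4. \tag{6}$$

*Step 3: A planted vector is nearly orthogonal to $F(B)$.* Suppose that $B\tau\equiv0\pmod q$ for an integer vector with $\|\tau\|_\infty\le n$. Then $\omega=(n\tau,-B\tau/q)$ is an integer vector with $\|\omega\|_\infty<mn\le2^J$ and $\omega\cdot a=0$. Lemma 5 gives
$$|\tau\cdot F(B)|=|\omega\cdot a'|\le\zeta. \tag{7}$$

*Step 4: For uniform $B$, the vector $F(B)$ is often long.* We show that
$$\pi:=\Pr\big(\|F(B)\|_2>\rho\big)\ge3/8. \tag{8}$$

Lemma 5 gives $\alpha_1'/\alpha_1\ge1/2$. Applied to the unit vector that selects $\alpha_n=\eta$, it also gives $\alpha_n'/\alpha_n\le\zeta/\eta\le1/4$. Hence some $j<n$ satisfies
$$\frac{\alpha'_j}{\alpha_j}-\frac{\alpha'_{j+1}}{\alpha_{j+1}}\ge\frac1{4n}.$$
Take the first such $j$. Let $t\in\mathbb Z^n$ have entries $t_j=\beta\alpha_{j+1}/\alpha_j$ and $t_{j+1}=-\beta$, and zeros elsewhere. The vector $t$ depends on $B$ only through $g$, and
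$$\|t\|_\infty\le\beta,\qquad\alpha\cdot t=0,\qquad\frac{\alpha'\cdot t}q\ge\frac{\beta\eta}{4nq}>2\rho .$$

Call $B$ *inner* if all entries of its first column have magnitude below $q/2-\beta$. This fails with probability at most $2n\beta/q\le1/4$.

Adding $t$ to the first column of an inner matrix keeps the entries in range. It leaves $g$ unchanged, and hence also $a'$ and $t$. The operation is therefore injective, and it changes the first coordinate of $F(B)$ by more than $2\rho$. It thus maps inner matrices with $\|F\|_2\le\rho$ injectively to matrices with $\|F\|_2>\rho$. Consequently $1-\pi-1/4\le\pi$, which is (8).

*Step 5: The test.* Draw independent uniform $m\times m$ signed permutation matrices $\Pi_z$, and compute $V_z=\Pi_zF(B_z\Pi_z)$. Let
$$M_z=\begin{cases}V_zV_z^\top/\|V_z\|_2^2&\text{if }\|V_z\|_2>\rho,\\0&\text{otherwise,}\end{cases}\qquad M=\frac1R\sum_{z=1}^RM_z .$$
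Reject if $M-I/(6m)$ is positive definite, and accept otherwise. This uses $2R$ evaluations of $y$ and exact rational linear algebra.

- *Case 1: The instance is planted.* Apply (7) to $B_z\Pi_z$ and $\Pi_z^\top\tau$. This gives $|\tau\cdot V_z|\le\zeta$ for every $z$. By (6),
$$\tau^\top M\tau\le\zeta^2/\rho^2\le\|\tau\|_2^2/(6m),$$
so the test accepts.
- *Case 2: The instance is uniform.* The matrix $B_z\Pi_z$ is uniform and independent of $\Pi_z$. Averaging over $\Pi_z$ gives $\mathbb EM_z=\pi I/m$. The $M_z$ are pairwise independent and have Frobenius norm at most one. Therefore
$$\Pr\Big(\|M-\pi I/m\|_F\ge\frac1{6m}\Big)\le\frac{36m^2}R=0.09 .$$
Outside this event, (8) shows that the least eigenvalue of $M$ exceeds $\frac3{8m}-\frac1{6m}>\frac1{6m}$. The test rejects with probability at least $0.91-q^{-n}\ge0.9$. ∎

**Corollary 2.** *Suppose that Assumption 1 holds, and fix $\delta\in(0,1)$.*

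*(a) No polynomial-time stable PAM has sensitivity at most $2^{N^{2-\delta}}$ for all large $N$.*

*(b) Let $\Lambda_N\le2^{N^{2-\delta}}$ be positive integers computable in time polynomial in $N$. No polynomial-time PAM is $(N^{-8}/\Lambda_N)$-stable with sensitivity at most $\Lambda_N$ for all large $N$.*

*Proof.* In (b), since $N=\Theta(n\log n)$, the threshold for $q$ in Theorem 3 has $O(n^{1-\delta}\log^2n)$ bits. For large $n$, every prime of $\lceil n^{1-\delta/2}\rceil$ bits exceeds it. Such a PAM would therefore contradict Assumption 1. Part (a) follows from (b) with a smaller $\delta$. ∎

Part (b) can be compared with the obvious way to smooth (1), which is to ramp the price over a band of half-width $\Delta\le1$:
$$y_i=\theta d_i+\frac{|d_{\mathcal N}|-\theta d_{\mathcal N}}N,\qquad\theta=\max\{-1,\min\{1,d_{\mathcal N}/\Delta\}\}.$$
The numerator $|d_{\mathcal N}|-\theta d_{\mathcal N}$ lies in $[0,\Delta/4]$ and is $1$-Lipschitz in $d_{\mathcal N}$. The ramp is thus $(\Delta/4)$-stable with sensitivity at most $1/\Delta+2$, so it achieves $\varepsilon\Lambda\le3/4$. Under Assumption 1, and in the range of Corollary 2(b), no polynomial-time PAM improves this product by a factor of $N^8$.

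## VII. Numerical Example

Consider ten RPPs with $p^{r,b}=60$ and $p^{r,s}=20$ dollars per MWh. Before scaling to the unit cube, let their deviations in MWh be
$$d=(1,\,-1,\,1,\,-2,\,3,\,-5,\,8,\,-13,\,8,\ t),\qquad|t|\le1.$$

At $t=0$ this vector spans a rigid line. Nine independent coalitions of zero deviation are
$$\{10\},\ \{1,2\},\ \{2,3\},\ \{1,3,4\},\ \{2,4,5\},\ \{1,3,5,6\},\ \{2,4,6,7\},\ \{1,3,5,7,8\},\ \{2,4,6,9\}.$$
For every $t$, Lemma 1 then forces $y_{10}=|t|$ and $y_i=\theta d_i$ for $i\le9$, with a common $\theta$. The first nine RPPs thus face a single price, $40-20\theta$.

The remaining constraints are $|\theta|\le1$ and $\theta k+|t|\le|k+t|$, where $k$ ranges over the subset sums of the first nine deviations. These sums are integers and include $\pm1$. The constraints therefore reduce to
$$\max\{-1,2t-1\}\le\theta\le\min\{1,2t+1\}.$$

**Table I.** All stable settlements in the example

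| Deviation $t$ of RPP 10 | $-1$ | $-0.5$ | $0$ | $0.5$ | $1$ |
|---|---|---|---|---|---|
| Price under (1) | 60 | 60 | 40 | 20 | 20 |
| Stable prices for RPPs 1–9 | 60 | 40–60 | 20–60 | 20–40 | 20 |
| Shortfall payment of RPP 8 | 780 | 520–780 | 260–780 | 260–520 | 260 |

Table I shows that a continuous transition exists but is confined to a narrow interval. Under every stable PAM, the 2 MWh change at RPP 10 from $t=-1$ to $t=1$ moves the payment of RPP 8 by 520 dollars. A continuous PAM must arrange such a transition at every rigid line, which is the source of the count in Theorem 1.

## VIII. Conclusion

We have determined the cost of removing the price jump from the ex-post stable PAM of Khazaei and Zhao. In a piecewise rational formula, the three cases must become $2^{(1+o(1))N^2}$ cases at best. A continuous, stable and fair PAM can still be computed in polynomial time, with sensitivity $2^{O(N^2)}$. If LWE is hard for all subexponential moduli, the power of $N$ in this exponent is optimal for polynomial time.

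The proposed PAM differs from (1) only in a band that, already for ten RPPs, is far below meter resolution. It therefore settles what is computable, but it is not a practical smoothing rule. An aggregator that needs gradual payoffs can accept a small instability and ramp the price. Under the same assumption, and in the range of Corollary 2, efficient mechanisms improve the ramp's worst-case trade-off by at most a polynomial factor.
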